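\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\vol}{Vol}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\bigO}[1]{\mathcal O(#1)}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\LARGE\bfseries A Short Proof of the Complexity Bounds\\[4pt] for High-Order Pareto-Front Reconstruction}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
Cristofari, De Santis, Lucidi and Liuzzi introduced an algorithm that approximates the Pareto front of $m$ smooth objectives by means of regularized models of order $p$. Their main theorem states that, at all but $\bigO{\eps^{-m(p+1)/p}}$ iterations, the steps taken from the current set all end at $\eps$-approximate Pareto-stationary points. We give a short, self-contained proof of this theorem with the same iteration bound, constant included. The proof tests the model along a single direction and then packs disjoint cubes in the image space. It needs no multipliers, no duality and no estimate of the progress made by intermediate trial points. The bounds for finding one approximately stationary point, for inexact steps and for the light version of the algorithm follow in a few lines each. The evaluation bounds keep their original form, but the formula for the cost of one search must be corrected, by a factor of at most $m$. We show that the evaluation bound of the main theorem is false without this correction.

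\bigskip
\noindent\textbf{MSC2000 subject classifications.} 90C29. 90C30. 65Y20.

\section{Introduction}
This paper deals with the multiobjective problem
\begin{equation}\label{prob}
\min_{x\in\R^n} F(x):=(f_1(x),\ldots,f_m(x))^T,
\end{equation}
where $m\ge2$ and the functions $f_i\colon\R^n\to\R$ are smooth but need not be convex.

The cost of finding a single $\eps$-approximate Pareto-stationary point of~\eqref{prob} has been bounded for several methods. The steepest descent method of~\cite{fliege:2000} takes $\bigO{\eps^{-2}}$ iterations~\cite{fliege:2019}. With Lipschitz continuous derivatives of order $p$, regularized Taylor models lower this to $\bigO{\eps^{-(p+1)/p}}$~\cite{calderon:2022}, as they do for one objective~\cite{birgin:2017}; see also~\cite{goncalves:2025} for $p=2$.

Methods that maintain a set of nondominated points need another measure of progress. In~\cite{custodio:2021}, the hypervolume indicator was used for this purpose in the analysis of direct search. Bounds of order $\eps^{-2m}$ for making all the points of the set approximately stationary were then obtained in~\cite{lapucci:2024} for front descent methods and in~\cite{liuzzi:2025} for derivative-free methods.

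Cristofari, De Santis, Lucidi and Liuzzi~\cite{source} joined these two lines of work in Algorithm HOP, for which they proved a bound of order $\eps^{-m(p+1)/p}$. Their proof, the only one known to us, has a local and a global part. The local part rewrites both the steepest descent problem and the model problem as constrained programs. It applies strong duality to the first and the Fritz John conditions to the second, and then carries the multipliers from one to the other~\cite[Lemma~2, Propositions~5--6]{source}. The global part proves a sufficient nondominance property and follows the hypervolume through the inner iterations, using a lemma imported from~\cite{custodio:2021}; see~\cite[Lemma~1, Propositions~9--10]{source}. Here we show that both parts can be replaced by direct arguments.

\subsection{Main Contributions}
Our results are the following.
\begin{enumerate}
\item We prove the main theorem~\cite[Theorem~1]{source} in three short steps (Lemma~\ref{lem:model}, Proposition~\ref{prop:RS} and Theorem~\ref{th:main}), taking only Taylor's theorem for granted. For the local part, we observe that at a minimizer $s$ of the model, some component of the model has nonnegative slope along the steepest descent direction of $F$ at $x+s$. That component alone gives the required estimate. For the global part, we place a cube just below the image of the point \emph{from which} a step starts. Since that point is nondominated, the cube is automatically outside the region dominated so far.
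\item From the same estimate we derive~\cite[Theorems~2--3]{source} and the extension to inexact minimizers.
\item We make two corrections to~\cite{source}. The cost $n_F$ of one search involves a sum over the objectives rather than a maximum, and the multipliers in the inexact conditions must be normalized. Both corrections are shown to be necessary. Neither affects the order in $\eps$.
\end{enumerate}

Several ingredients are borrowed. The algorithms, the statements and the constants come from~\cite{source}. Measuring progress by a cube added to the dominated region is due to~\cite[Lemma~3.1]{custodio:2021}. The closest precedent for our global part is~\cite[Section~5.2]{lapucci:2024}, which uses the volume gained when a point of the set is replaced by one that dominates it. Selecting one objective for a given direction is a device familiar from direct search~\cite[Lemma~3.2]{custodio:2021}, and the stability of Pareto stationarity under gradient errors appears, in terms of multipliers, in~\cite[Lemma~3.2]{peitz:2016}. What we add is that these elementary ideas suffice for the whole high-order analysis.

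\subsection{Notation and contents}
The norm $\|\cdot\|$ is Euclidean on vectors and is the induced norm on tensors. Inequalities between vectors, strict or not, are componentwise, and $[a,b]:=\{z: a\le z\le b\}$. A point $x$ dominates $y$, written $x\prec y$, when $F(x)\le F(y)$ and $F(x)\ne F(y)$. We write $\one$ for the all-ones vector, $e_i$ for the coordinate vectors and $\vol$ for Lebesgue measure.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:models} contains the local estimates. The main theorem is proved in Section~\ref{sec:HOP}, and the light algorithm is treated in Section~\ref{sec:LHOP}. Section~\ref{sec:example}, on which no other proof depends, gives the counterexample concerning $n_F$. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
A point $x$ is \emph{Pareto-stationary} if no direction $d$ satisfies $\nabla f_i(x)^Td<0$ for every $i$. The steepest descent direction of~\cite{fliege:2000} is
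\[
v(x):=\argmin_{v\in\R^n}\Bigl\{\max_{i}\nabla f_i(x)^Tv+\tfrac12\|v\|^2\Bigr\},
\]
and $x$ is called \emph{$\eps$-approximate Pareto-stationary} if $\|v(x)\|<\eps$. The function $t\mapsto t\max_i\nabla f_i(x)^Tv(x)+\frac12t^2\|v(x)\|^2$ is minimized over $t>0$ at $t=1$. Differentiating there gives the well-known identity
\begin{equation}\label{v_id}
\max_i\nabla f_i(x)^Tv(x)=-\|v(x)\|^2 .
\end{equation}
In particular, $v$ vanishes at Pareto-stationary points.

The algorithms start from a finite set $X_0$ of mutually nondominated points, in which we fix a point $x_0$. The two hypotheses of~\cite{source} are in force throughout.

\begin{assumption}\label{ass:lip}
For some integer $p\ge1$, each $\nabla^pf_i$ is Lipschitz continuous on $\R^n$ with constant $L_i>0$. We set $L^{\max}:=\max_iL_i$.
\end{assumption}

\begin{assumption}\label{ass:bound}
For each $i$, the numbers $f_i^{\min}:=\inf_{x\in\R^n}f_i(x)$ and $f_i^{\max}:=\sup\{f_i(x):x_0\not\prec x\}$ are finite. We collect them in vectors $f_{\min}$ and $f_{\max}$.
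\end{assumption}

Finally, we fix any reference point $\rho\ge f_{\max}$. The \emph{hypervolume} of a set $A\subseteq\R^m$ is
\[
HI(A):=\vol\Bigl(\,\bigcup_{a\in A}[a,\rho]\Bigr).
\]

\section{High-order regularized models}\label{sec:models}
Let $T_i(x,s):=f_i(x)+\sum_{j=1}^p\frac1{j!}\nabla^jf_i(x)[s]^j$. By Assumption~\ref{ass:lip} and Taylor's theorem (see, e.g.,~\cite{birgin:2017}), all $x,s\in\R^n$ satisfy
\begin{align}
|f_i(x+s)-T_i(x,s)|&\le\frac{L_i}{p!}\|s\|^{p+1},\label{taylor0}\\
\|\nabla f_i(x+s)-\nabla_sT_i(x,s)\|&\le\frac{L_i}{(p-1)!}\|s\|^{p}.\label{taylor1}
\end{align}
For a point $x$ and a vector $\sigma>0$ in $\R^m$, the regularized model is
\[
M(s):=\max_iM_i(s),\qquad M_i(s):=T_i(x,s)-f_i(x)+\frac{\sigma_i}{p!}\|s\|^{p+1}.
\]
It is continuous and coercive, so it has a global minimizer. The next lemma is all we need to know about such a minimizer.

\begin{lemma}\label{lem:model}
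If $s$ is a global minimizer of $M$, then
\begin{enumerate}[label=(\roman*)]
\item $\displaystyle f_i(x+s)\le f_i(x)-\frac{\sigma_i-L_i}{p!}\|s\|^{p+1}$ for every $i$;
\item $\displaystyle \|v(x+s)\|\le\biggl(\frac{(p+1)\max_i\sigma_i}{p!}+\frac{L^{\max}}{(p-1)!}\biggr)\|s\|^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows from~\eqref{taylor0} and $M_i(s)\le M(s)\le M(0)=0$.

For (ii), put $v:=v(x+s)$. Some index $i$ satisfies
\begin{equation}\label{slope}
\nabla M_i(s)^Tv\ge0,
\end{equation}
since otherwise a short move from $s$ along $v$ would decrease every $M_i$. For this index, \eqref{v_id}, \eqref{slope} and~\eqref{taylor1} give
\[
\|v\|^2\le\bigl(\nabla M_i(s)-\nabla f_i(x+s)\bigr)^Tv
\le\biggl(\frac{(p+1)\sigma_i}{p!}+\frac{L_i}{(p-1)!}\biggr)\|s\|^p\,\|v\|,
\]
because the gradient of $\|s\|^{p+1}$ has norm $(p+1)\|s\|^p$.
\end{proof}

\section{HOP: worst-case complexity}\label{sec:HOP}
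We now restate Algorithm HOP and its Regularized Search (RS) from~\cite{source}. The parameters are $\eta,\delta\in(0,1)$ and two vectors $0<\sigma_l\le\sigma_u$ in $\R^m$. The search adjusts $\sigma$ until every objective passes the test
\begin{equation}\label{test}
f_i(x+s)\le f_i(x)-\eta\,\frac{\sigma_i}{p!}\|s\|^{p+1}.
\end{equation}

\begin{algorithm}[ht]
\caption{HOP~\cite{source}}
\begin{algorithmic}[1]
\For{$k=0,1,\ldots$, as long as some point of $X_k$ is not Pareto-stationary}
\State for each such point $x$, let $(Y(x),s(x))$ be the output of RS$(x,X_k)$
\State let $X_{k+1}$ consist of the nondominated points of $X_k\cup\bigcup_xY(x)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{RS$(x,X)$~\cite{source}}
\begin{algorithmic}[1]
\State put $Y=X$ and pick $\sigma\in[\sigma_l,\sigma_u]$
\Loop
\State find a minimizer $s$ of the model $M$ defined by $x$ and $\sigma$, and evaluate $F(x+s)$
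\State if \eqref{test} holds for every $i$, \textbf{return} $(Y\cup\{x+s\},\,s)$
\State if no $y\in Y$ satisfies $F(x+s)>F(y)-\eta\|s\|^{p+1}\sigma/p!$, add $x+s$ to $Y$
\State replace $\sigma_i$ by $\sigma_i/\delta$ for each $i$ that violates~\eqref{test}
\EndLoop
\end{algorithmic}
\end{algorithm}

The dependence of $s(x)$ on $k$ is left implicit, and we put $s(x):=0$ when $x\in X_k$ is Pareto-stationary. Each trial point counts as one function evaluation. The bounds involve the constants
\[
\bar\sigma_i:=\max\Bigl\{\frac{L_i}{\delta(1-\eta)},(\sigma_u)_i\Bigr\},\qquad
\sigma^{\max}:=\max_i\bar\sigma_i,\qquad \sigma_l^{\min}:=\min_i(\sigma_l)_i,
\]
\begin{equation}\label{c}
\kappa:=\frac{(p+1)\sigma^{\max}}{p!}+\frac{L^{\max}}{(p-1)!},\qquad
c:=\eta\,\frac{\sigma_l^{\min}}{p!}\,\kappa^{-(p+1)/p},
\end{equation}
\begin{equation}\label{nF}
n_i:=\Bigl\lceil\log_{1/\delta}\frac{\bar\sigma_i}{(\sigma_l)_i}\Bigr\rceil,\qquad
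n_F:=1+\sum_{i=1}^mn_i .
\end{equation}
We also write $HI_0:=HI(F(X_0))$ and let $\overline{HI}$ be any finite number such that $HI(F(X_k))\le\overline{HI}$ for all $k$, for instance $\vol([f_{\min},\rho])$.

\begin{remark}
The constant $c$ is that of~\cite{source}. There, $\overline{HI}$ is introduced as a bound on the hypervolume of the efficient set and is used through the inequality just stated. The constant $n_F$ has the same role as in~\cite[Remark~3]{source}, namely to bound the cost of one search, but it is given there as $1+\max_in_i$. That value overlooks that different objectives may fail~\eqref{test} at different trials; see Section~\ref{sec:example}.
\end{remark}

\subsection{Exact minimizers}
In this subsection, every $s$ computed by RS is a global minimizer of its model.

\begin{proposition}\label{prop:RS}
Each call of RS ends after at most $n_F$ function evaluations. Moreover, at every iteration $k$ and for every $x\in X_k$, some $y\in X_{k+1}$ satisfies
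\begin{equation}\label{key}
F(y)\le F(x)-c\,\|v(x+s(x))\|^{(p+1)/p}\,\one .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:model}(i), index $i$ can violate~\eqref{test} only while $(1-\eta)\sigma_i<L_i$. So $\sigma_i$ stays in $[(\sigma_l)_i,\bar\sigma_i]$ and is increased at most $n_i$ times. Every trial but the last increases some $\sigma_i$, which proves the first claim.

The returned step satisfies~\eqref{test} for all $i$, and $\|s(x)\|^p\ge\|v(x+s(x))\|/\kappa$ by Lemma~\ref{lem:model}(ii). Hence~\eqref{key} holds with $x+s(x)$ in place of $y$; for a Pareto-stationary $x$ this is trivial. Since $X_{k+1}$ is the nondominated part of a finite set containing $x+s(x)$, it has a point $y$ with $F(y)\le F(x+s(x))$.
\end{proof}

We can now prove the main result, which is~\cite[Theorem~1]{source}. Index sets such as $K'_\eps$ below contain only iterations that are actually performed.

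\begin{theorem}\label{th:main}
For $\eps>0$ and a run of HOP, let
\[
K'_\eps:=\{k:\|v(x+s(x))\|\ge\eps\text{ for some }x\in X_k\}.
\]
Let $\bar k$ be the first index outside $K'_\eps$, let $NF'_\eps$ count the function evaluations of the iterations before $\bar k$, and put $|X(\eps)|:=\max_{k\le\bar k}|X_k|$. Then
\[
|K'_\eps|\le\biggl\lfloor\frac{\overline{HI}-HI_0}{c^m}\,\eps^{-m(p+1)/p}\biggr\rfloor,
\qquad
NF'_\eps\le n_F\,|X(\eps)|\biggl\lfloor\frac{\overline{HI}-HI_0}{c^m}\,\eps^{-m(p+1)/p}\biggr\rfloor .
\]
\end{theorem}

\begin{proof}
Put $\nu:=c\,\eps^{(p+1)/p}$ and $D_k:=\bigcup_{x\in X_k}[F(x),\rho]$. By~\eqref{key}, the sets $D_k$ increase with $k$, and each $X_k$ contains a point $y$ with $F(y)\le F(x_0)$. As $y$ dominates no point of $X_k$, neither does $x_0$, so $F\le\rho$ on $X_k$.

For $k\in K'_\eps$, choose $x\in X_k$ with $\|v(x+s(x))\|\ge\eps$ and consider the cube
\[
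Q_k:=\{z\in\R^m: F(x)-\nu\one\le z<F(x)\}.
\]
It lies in $D_{k+1}$ by~\eqref{key}, and it misses $D_k$ because no point of $X_k$ dominates $x$. The cubes are therefore disjoint subsets of $(\bigcup_kD_k)\setminus D_0$, whence
\[
|K'_\eps|\,\nu^m\le\overline{HI}-HI_0 .
\]
This is the first bound. The second follows because $\bar k\le|K'_\eps|$ and iteration $k$ makes at most $n_F|X_k|$ evaluations.
\end{proof}

If one approximately stationary point is enough, it suffices to watch the best value of a single objective. This gives~\cite[Theorem~2]{source}.

\begin{theorem}\label{th:one}
For $\eps>0$ and a run of HOP, let
\[
K''_\eps:=\{k:\|v(x+s(x))\|\ge\eps\text{ for all }x\in X_k\},
\]
and define $NF''_\eps$ and $|X(\eps)|$ as in Theorem~\ref{th:main}, with $K''_\eps$ in place of $K'_\eps$. Then
\[
|K''_\eps|\le\biggl\lfloor\frac{\min_i\,(f_i(x_0)-f_i^{\min})}{c}\,\eps^{-(p+1)/p}\biggr\rfloor,
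\qquad NF''_\eps\le n_F\,|X(\eps)|\,|K''_\eps| .
\]
\end{theorem}

\begin{proof}
Fix $i$. By~\eqref{key}, the number $\min_{x\in X_k}f_i(x)$ never increases, and it drops by at least $c\,\eps^{(p+1)/p}$ at each $k\in K''_\eps$. It stays in $[f_i^{\min},f_i(x_0)]$, which gives the first bound. Evaluations are counted as before.
\end{proof}

\subsection{Inexact minimizers}
Given $\tau\ge0$, suppose now that each trial step $s$ only satisfies
\begin{equation}\label{inexact}
M(s)\le0,\qquad
\Bigl\|\sum_{i}\lambda_i\nabla M_i(s)\Bigr\|\le\tau\|s\|^p
\quad\text{for some }\lambda\ge0\text{ with }\sum_i\lambda_i\ge1 .
\end{equation}

\begin{proposition}\label{prop:inexact}
Under~\eqref{inexact}, Proposition~\ref{prop:RS} and Theorems~\ref{th:main}--\ref{th:one} hold with $c$ replaced by
\[
c_\tau:=\eta\,\frac{\sigma_l^{\min}}{p!}\,(\tau+\kappa)^{-(p+1)/p}.
\]
\end{proposition}

\begin{proof}
Minimality was used only to obtain $M(s)\le0$ and~\eqref{slope}. By~\eqref{inexact}, the average of the numbers $\nabla M_i(s)^Tv$ with weights $\lambda_i/\sum_j\lambda_j$ is at least $-\tau\|s\|^p\|v\|$, and hence so is one of them. Using this in place of~\eqref{slope} adds $\tau$ to the constant in Lemma~\ref{lem:model}(ii). Nothing else changes.
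\end{proof}

\begin{remark}
The conditions in~\cite[Section~4.2]{source} have $\sum_i\lambda_i\le\theta$, with $\theta\ge1$, in place of $\sum_i\lambda_i\ge1$. They admit $s=0$ and $\lambda=0$ at every point, in which case the algorithm never moves and no bound can hold. A lower bound on $\sum_i\lambda_i$ is thus needed, and it is implicit in the appeal to~\cite[Lemma~2]{source}. The upper bound is not needed. The constant in~\cite{source} has $\tau+\theta\kappa$ in place of $\tau+\kappa$, so ours is at least as good.
\end{remark}

\section{LHOP: the light version}\label{sec:LHOP}
Algorithm LHOP of~\cite{source} runs until $X_k$ contains a Pareto-stationary point. At iteration $k$, it calls RS at a single, arbitrarily chosen $x_k\in X_k$ and keeps the nondominated points of $X_k\cup Y(x_k)$. The next result contains~\cite[Theorem~3]{source}, whose index set is included in the one below.

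\begin{theorem}\label{th:light}
For $\eps>0$ and a run of LHOP, let $K_\eps:=\{k:\|v(x_k+s(x_k))\|\ge\eps\}$. Put $\hat c:=c$ for exact minimizers and $\hat c:=c_\tau$ under~\eqref{inexact}. Then
\[
|K_\eps|\le\biggl\lfloor\frac{\overline{HI}-HI_0}{\hat c^{\,m}}\,\eps^{-m(p+1)/p}\biggr\rfloor,
\]
and at most $n_F|K_\eps|$ function evaluations precede the first index outside $K_\eps$.
\end{theorem}

\begin{proof}
Inequality~\eqref{key} holds with constant $\hat c$ for the chosen point, and with zero decrease for the other points of $X_k$. So the proof of Theorem~\ref{th:main} applies, with the cube placed at the chosen point and one call of RS per iteration.
\end{proof}

\section{An example on the number of function evaluations}\label{sec:example}
This section justifies the one difference between Theorem~\ref{th:main} and its original statement.

\begin{proposition}\label{prop:example}
The bound on $NF'_\eps$ in Theorem~\ref{th:main} can fail if $n_F$ is replaced by $1+\max_in_i$, even when $\overline{HI}\ge HI(F(\R^n))$ and however large $\rho$ is.
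\end{proposition}

\begin{proof}
We combine one productive starting point, $m$ starting points with expensive searches, and $m$ stationary points that leave little hypervolume to gain.

\smallskip\noindent\emph{Parameters.}
Fix a smooth $\psi\colon\R\to\R$ supported in $[\frac12,\frac32]$ with $\psi(1)=1$, and an integer $R\ge\max\{2,\max|\psi^{(5)}|\}$. Neither depends on $m$. With $w:=(R,1,\ldots,1)^T$ and a small $\gamma\in(0,1)$, take
\[
n=m,\quad p=4,\quad\delta=\tfrac12,\quad\eta=1-\gamma,\quad\sigma_l=\sigma_u=24w,\quad L_i=12R\gamma,\quad\eps=5R .
\]
Then $\bar\sigma_i=24R$, $\max_in_i=\lceil\log_2R\rceil$ and $\nu:=c\,\eps^{5/4}=(1-\gamma)(1+2\gamma/5)^{-5/4}$. Let $h(t):=\frac12t^2-\frac32t^4$. We have $h(1)=-1$, $h'(1)=-5$ and
\begin{equation}\label{h}
h(t)+|t|^5=t^2(|t|-1)^2\bigl(|t|+\tfrac12\bigr)\ge0 .
\end{equation}
We first describe two objective maps and the behavior of RS started at the origin. For both maps, $\one$ is a common descent direction there.

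\smallskip\noindent\emph{A productive search.}
Writing $t=s_1$, let
\[
W_i(s):=w_ih(t)+\gamma(t^2-2t)-5(R-w_i)t^2(t-1)+At^2(t-1)^2 .
\]
Then $W(0)=0$, $W(e_1)=-w-\gamma\one$ and $\nabla W_i(e_1)=-5Re_1$. Choose $A\ge0$ so large that $W\ge a:=-w-2\gamma\one$ everywhere. This is possible because the inequality holds near $t=0$ and $t=1$ already for $A=0$, while away from these points the other terms are bounded by a multiple of $t^2(t-1)^2$. By~\eqref{h}, $M_1\ge-\gamma$ with equality only at $e_1$, where every $M_i$ equals $-\gamma$. So RS tries $e_1$ and accepts it, and $\|v(e_1)\|=\eps$.

\smallskip\noindent\emph{An expensive search.}
Writing $\ell=\sum_js_j$, let
\begin{align*}
G_1(s)&:=R\,h(\|s\|)+\gamma(\ell^2-2\ell),\\
G_i(s)&:=-(1+\gamma)s_i-3\sum_{j\ne i}s_j+3\gamma\psi(s_i),\qquad i\ge2 .
\end{align*}
Suppose that $\sigma_1=24R$ and $\sigma_i\in\{24,48\}$ for $i\ge2$. By~\eqref{h}, $M_1\ge-\gamma$, with equality at every $e_j$, and index $1$ passes~\eqref{test} at every $e_j$. For $i\ge2$ and $j\ne i$, we have $M_i(e_j)\le-1$, and index $i$ passes~\eqref{test} at $e_j$. If $i\ge2$ and $\sigma_i=24$, then $M_i(e_i)=-\gamma$, but $G_i(e_i)=-1+2\gamma>-\eta$, so index $i$ fails at $e_i$. Hence RS may take $e_2,\ldots,e_m,e_1$ as its successive global minimizers, making $m$ evaluations at distinct points.

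\smallskip\noindent\emph{Assembling the problem.}
Let $b^i$ be the constant map whose value is $a$ with the $i$th entry changed to $\gamma$. Multiply $W$, $G$ and each $b^i$ by $\chi(s/r)$, where $r\ge2$ and $\chi\colon\R^n\to[0,1]$ is smooth, compactly supported and equal to $1$ on the unit ball. Before this cutoff, each component has derivatives of order $j\le4$ that are $\bigO{(1+\|s\|)^{4-j}}$, and a fifth derivative of norm at most $3R\gamma$. By the Leibniz rule, the new fifth derivatives have norm at most $3R\gamma+\bigO{1/r}$, which is below $L_i$ for large $r$. Next, replace $G(s)$ by $\beta^5G(s/\beta)$, with $\beta>0$ so small that all its values lie in $[-\gamma,\gamma]^m$. This preserves the bound on fifth derivatives and only rescales the trial steps.

Let $F$ be a sum of translates, with disjoint supports, of $W$, of $m$ copies of $G$, and of $b^1,\ldots,b^m$. Let $X_0$ consist of the $2m+1$ translated origins. Their images are $0$ and the vectors $b^i$, so they are mutually nondominated. Both assumptions hold and $F\ge a$, so we may take $\overline{HI}=\vol([a,\rho])$. Any $z\in[a,\rho]$ with $z_i\ge\gamma$ lies in $[b^i,\rho]$, and therefore
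\[
\overline{HI}-HI_0\le(R+3\gamma)(1+3\gamma)^{m-1}.
\]
For given $m$, take $\gamma$ so small that $\gamma<\nu$ and the right-hand side is below $(R+1)\nu^m$. The integer part in Theorem~\ref{th:main} is then at most $R$.

Iteration $0$ belongs to $K'_\eps$ and makes $m^2+1$ evaluations. The set $X_1$ consists of the $m$ stationary points with images $b^i$ and one point with image $a+\gamma\one$. No objective can decrease by $\nu$ from the latter, so $1\notin K'_\eps$ by~\eqref{key}. Thus $\bar k=1$ and $|X(\eps)|=2m+1$, and the modified bound would give
\[
m^2+1\le\bigl(1+\lceil\log_2R\rceil\bigr)(2m+1)R .
\]
This fails for large $m$, by a factor of order $m$.
\end{proof}

\section{Conclusions}\label{sec:concl}
We have derived the complexity bounds for HOP and LHOP from the single inequality~\eqref{key}, which comes from testing the model along the steepest descent direction at the trial point. Applied to all objectives at once, this inequality yields disjoint cubes and the order $\eps^{-m(p+1)/p}$. Applied to one objective, it yields the order $\eps^{-(p+1)/p}$.

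The proofs never use the rule by which RS keeps intermediate trial points. The iteration bounds therefore remain valid if any finite set of exploratory points is added at each iteration, before the dominated points are removed.

\end{document}
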